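\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\bar\Phi}

\title{Exact Confidence Bands for Partially Identified Functions\\ without Uniform Superefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

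\begin{document}
\maketitle

\begin{abstract}
\citet{IO} extend the Imbens--Manski--Stoye interval to partially identified functions. They assume that the estimated bounds never cross and that their difference is uniformly superefficient. We obtain uniformly valid bands without either assumption. The reason is that the widths of the identified intervals matter only at isolated points of the index set, and only pointwise accuracy is needed there. On a continuum, the search over endpoint patterns reduces to one bootstrap quantile, and coverage is asymptotically exact at every distribution. On a general index set, the original band is exact at every distribution if the bounds rarely cross at each isolated point, and pointwise shrinkage of the widths makes it valid with no ordering at all. For many weakly dependent points, a closed-form critical value is exact at every distribution, with no restriction on widths or ordering.
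\end{abstract}

\noindent\textbf{Keywords:} Confidence band, partial identification, superefficiency

\noindent\textbf{JEL Classification:} C12, C14, C15

\section{Introduction}

Many functions of interest in economics can only be bounded. Examples include the distribution function of treatment effects \citep{FanPark}, conditional treatment effects under relaxed unconfoundedness \citep{MastenPoirier}, and regression functions with interval data \citep{ManskiTamer}. A researcher who has estimated a lower and an upper curve needs a band that contains the true function at all arguments at once.

For a scalar parameter, \citet{IM} observed that covering the parameter is easier than covering its identified interval, because the parameter cannot be near both ends of a long interval. Their critical value therefore depends on the estimated width. \citet{Stoye09} showed that this relies on a width estimator that is superefficient near zero, that ordered bound estimators have this property, and that shrinking the width restores validity otherwise; see also \citet{Stoye20}. \citet{FP} treat vectors.

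The closest work is \citet{IO}, henceforth IO, who treat functions and allow non-Donsker estimators. Their critical value is the largest multiplier-bootstrap quantile over all ways of placing the function at the lower or upper bound at each point. Their Theorems 1 and 2 state that the limit inferior of the worst-case coverage is $1-\alpha$. They assume that the estimated bounds are almost surely ordered everywhere (their Assumption 1(iii)), that the rescaled widths converge (2(ii)), and that the rescaled widths are estimated with uniformly vanishing error (2(i) and 6(i)). This excludes, for instance, bounds estimated from separate samples.

Tests of moment inequalities need no ordering. They replace the unknown slacks by conservative estimates \citep{AS,RSW}. With $p$ inequalities, \citet{CCK19} and \citet{BSS} use a first step that is correct for all inequalities simultaneously. Under weak dependence, it recognizes a slack only when the slack is at least of order $\sqrt{\log p}$ standard errors. The Imbens--Manski gain, however, already appears at widths of order $1/\sqrt{\log p}$ standard errors (Lemma~\ref{lem:poisson}).

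This paper strengthens the result of IO in three ways. First, we obtain validity on any index set, under any covariance structure, with none of the three assumptions above. Second, we give conditions under which the least favorable coverage tends to $1-\alpha$ at \emph{every} distribution, not only the worst one. They hold for ordered bounds, on a continuum, and with many weakly dependent points. Third, in the last two cases the search over endpoint patterns disappears. In the last case the critical value is analytic, a possibility that IO raise for future work.

\paragraph{Remark on scope.}
We take $\alpha\in(0,1/2)$, ignore simulation error in bootstrap quantiles, and assume that coverage events and critical values are measurable. As in IO, no shape restriction is imposed on the function. Where IO ask only for consistency of standard errors and influence functions, we impose rates. These reduce to consistency in the Donsker case, and some rate is necessary otherwise (Remark~\ref{rem:ex}).

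\paragraph{Setup.}
The index set $\X$, the class $\F$ of distributions $F$, and all objects below may depend on $n$. Let $\Theta(F)$ be the set of functions $\theta$ with $\theta_l\le\theta\le\theta_u$, where $\theta_l\le\theta_u$ are real functions on $\X$. An inequality between functions is meant at every argument. For $t\in\{l,u\}$, the estimator $\hat\theta_t(x)$ has asymptotic standard error $r_n^{-1/2}\sigma_t(x)$, and $\hat\sigma_t(x)>0$ estimates $\sigma_t(x)$. We consider the bands
\[
\CI(x;c)=\big[\hat\theta_l(x)-c\,r_n^{-1/2}\hat\sigma_l(x),\ \hat\theta_u(x)+c\,r_n^{-1/2}\hat\sigma_u(x)\big].
\]
The least favorable coverage at $F$ of a data-dependent critical value $\hat c$ is
\[
\CP(\hat c,F)=\inf_{\theta\in\Theta(F)}P_F\{\theta(x)\in\CI(x;\hat c)\text{ for all }x\in\X\}.
\]
The rescaled width is $\delta=r_n^{1/2}(\theta_u-\theta_l)$, and $\hat\delta=r_n^{1/2}(\hat\theta_u-\hat\theta_l)$ may be negative. We write $\bPhi=1-\Phi$ for the normal tail. All limits and order symbols are uniform in $F\in\F$.

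\paragraph{Overview.}
Consider the points at which the estimation error exceeds the critical value. If there are few, it is unlikely that the bootstrap uses a badly estimated width at any of them. If there are many, flip the endpoint pattern at each point independently with a small probability. The function then almost certainly sits at a violated endpoint somewhere, whatever the widths are. Hence the worst case over patterns is stable under pointwise errors in the widths, with constants free of the dimension (Lemma~\ref{lem:stable}). Random flipping is used in a similar way to handle long clauses in satisfiability problems \citep{AE}.

\paragraph{Paper Organization.}
Section~\ref{sec:gauss} sets out the Gaussian approximation. Section~\ref{sec:boot} contains the main theorem, and Section~\ref{sec:an} gives the analytic critical value. Section~\ref{sec:proofs} collects the proofs.

\section{Gaussian Approximation and Exact Critical Values}

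\subsection{Gaussian Approximation}\label{sec:gauss}

Let $\T=\{l,u\}\times\X$, with elements $\tau=(t,x)$, and regard $\sigma$ and $\hat\sigma$ as functions on $\T$. Define
\[
Z_n(l,x)=r_n^{1/2}\frac{\hat\theta_l(x)-\theta_l(x)}{\sigma_l(x)},\qquad
Z_n(u,x)=r_n^{1/2}\frac{\theta_u(x)-\hat\theta_u(x)}{\sigma_u(x)},\qquad
w_F(t,x)=\frac{\delta(x)}{\sigma_t(x)}.
\]
For $w:\T\to[0,\infty)$ and $v\in[0,1]^\X$, put $w^v(l,x)=v(x)w(l,x)$ and $w^v(u,x)=\{1-v(x)\}w(u,x)$. The band $\CI(\cdot\,;c)$ contains $\theta=\theta_l+v(\theta_u-\theta_l)$ if and only if
\begin{equation}\label{eq:event}
Z_n\le c\,\hat\sigma/\sigma+w_F^v .
\end{equation}
Let $G_n^\star$ be a bootstrap version of $Z_n$, and let $P^\star$ denote probability given the data. The first assumption plays the role of the approximation conditions in IO.

\begin{assumption}\label{as:1}
There are constants $0<\underline\sigma\le\bar\sigma<\infty$ and a sequence $\eps_n\to0$ in $(0,1)$ such that the following hold for all $n$ and $F$.
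\begin{itemize}
\item[(i)] $\underline\sigma\le\sigma\le\bar\sigma$, and $G$ is a tight centered Gaussian element of $\ell^\infty(\T)$ with unit variances. We write $a=1\vee\E\sup_\T|G|$, which may diverge with $n$.
\item[(ii)] $\sup_f|P_F(Z_n\le f)-P(G\le f)|\le\eps_n$, where $f$ ranges over all real functions on $\T$.
\item[(iii)] With $P_F$-probability at least $1-\eps_n$,
\[
\sup_f|P^\star(G_n^\star\le f)-P(G\le f)|\le\eps_n\quad\text{and}\quad\sup_\T|\hat\sigma/\sigma-1|\le\eps_n/a^2.
\]
\end{itemize}
\end{assumption}

By tightness, $\X$ is totally bounded for the semimetric $\max_t\|G(t,x)-G(t,x')\|_{L^2}$, and $G$ may be taken to have continuous paths. Call $x$ \emph{isolated} if some ball around it is a finite set, and let $\Xo=\Xo(F)$ be the set of isolated points. If $\X$ is a nondegenerate interval or rectangle and $G$ is $L^2$-continuous in $x$, then $\Xo$ is empty.

The second assumption is ordinary pointwise asymptotic normality of $\hat\delta$, and it is needed only on $\Xo$. Let $s(x)^2=\Var\{\sum_t\sigma_t(x)G(t,x)\}$, let $\hat s(x)\ge0$ estimate $s(x)$, and let $\xi\sim N(0,1)$.

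\begin{assumption}\label{as:2}
Put $\zeta=\eps_n/a$. For all $n$, $F$, $x\in\Xo$ and $z\in\mathbb R$, we have $P_F\{|\hat s(x)-s(x)|>\zeta\}\le\eps_n$ and
\[
P\{s(x)\xi\le z-\zeta\}-\eps_n\le P_F\{\hat\delta(x)-\delta(x)\le z\}\le P\{s(x)\xi\le z+\zeta\}+\eps_n .
\]
\end{assumption}

Both assumptions hold in the empirical-process setting of IO. Let the data be i.i.d.\ in a separable metric space, let $\Gn$ be the empirical process, and let $\Gn^\star$ be its Gaussian multiplier version. Let $\psi_\tau$ be centered influence functions with unit variance, and $\hat\psi_\tau$ their sample analogues. Take $G^\star_n(\tau)=\Gn^\star\hat\psi_\tau$, let $G$ have the covariance of $(\psi_\tau)$, and let $\hat s(x)$ be the bootstrap standard deviation of $\sum_t\hat\sigma_t(x)G_n^\star(t,x)$. Conditions (a)--(c) below correspond to Assumptions 4, 5 and 6(ii)--(iii) of IO, with the separability condition (a) stated for all shifts.

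\begin{proposition}\label{prop:prim}
Assumptions~\ref{as:1} and~\ref{as:2} hold for all large $n$ if $\underline\sigma\le\sigma\le\bar\sigma$ and $\Psi=\{\psi_\tau:\tau\in\T\}$ satisfies the following.
\begin{itemize}
\item[(a)] For each bounded $B:\Psi\to\mathbb R$ there is a countable subclass such that every $g\in\Psi$ is a pointwise limit of members $g_j$ with $B(g_j)\to B(g)$.
\item[(b)] $\Psi$ is VC type with envelope $\bar\Psi$ and constants $A\ge e$, $V\ge1$. For some $b\ge\varsigma>0$ and a fixed $q\ge4$, $\E_F\bar\Psi^q\le b^q$ and $\sup_\tau\E_F|\psi_\tau|^k\le\varsigma^2b^{k-2}$ for $k=2,3,4$.
\item[(c)] $K^{1/2}D(K)\to0$, where $K=V\{\log n\vee\log(Ab/\varsigma)\}$ and
\[
D(K)=bKn^{1/q-1/2}+(b\varsigma^2K^2)^{1/3}n^{-1/6}+(b\varsigma K^{3/2})^{1/2}n^{-1/4}.
\]
\item[(d)] $a\sup_\tau|Z_n(\tau)-\Gn\psi_\tau|$, $\ a\,\E^\star\sup_\tau|\Gn^\star(\hat\psi_\tau-\psi_\tau)|$ and $a^2\sup_\T|\hat\sigma/\sigma-1|$ are $o_P(1)$.
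\end{itemize}
\end{proposition}

The Gaussian worst-case noncoverage probability at widths $w$ is
\[
\Pi(c,w)=\sup_{v\in\{0,1\}^\X}P(G\not\le c+w^v).
\]
For $\alpha'\in(0,1/2)$, let $c_F(\alpha')$ be the solution of $\Pi(c,w_F)=\alpha'$, which is unique by Lemma~\ref{lem:gauss}. Thus $c_F(\alpha)$ gives the shortest valid band of the above form for an oracle who knows $F$. We call $\hat c$ \emph{exact} if $\Pi(\hat c,w_F)=\alpha+o_P(1)$. By Lemma~\ref{lem:cover}, an exact critical value satisfies
\begin{equation}\label{eq:exact}
\sup_{F\in\F}|\CP(\hat c,F)-(1-\alpha)|\to0\qquad\text{and}\qquad\hat c-c_F(\alpha)=o_P(1).
\end{equation}
The first statement implies the conclusion $\liminf_n\inf_F\CP(\hat c,F)=1-\alpha$ of IO. The second is the consistency in their Assumption 3.

\subsection{Bootstrap Critical Value}\label{sec:boot}

For data-dependent widths $\tilde w:\T\to[0,\infty)$, define
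\[
\hat c(\tilde w)=\sup_{v\in\{0,1\}^\X}\ \inf\{c:P^\star(G_n^\star\le c+\tilde w^v)\ge1-\alpha\}.
\]
For $\kappa\ge0$, let $\hat c_\kappa=\hat c(\hat w_\kappa)$, where
\[
\hat w_\kappa(t,x)=\frac{\{\hat\delta(x)-\kappa\hat s(x)\}_+}{\hat\sigma_t(x)} .
\]
With ordered bounds, $\hat c_0$ is the critical value of IO. Shrinking the width follows \citet{Stoye09}. The point here is that $\kappa$ need not depend on the size of $\X$. To measure the cost of shrinkage, put
\[
\chi_\kappa(F)=\sup_{x\in\Xo}\frac{\min\{\delta(x),\kappa s(x)\}}{\delta(x)+1/a}.
\]
A supremum over the empty set is zero.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $C$, depending only on $\alpha$ and $\underline\sigma$, for which the following hold.
\begin{itemize}
\item[(i)] \emph{No isolated points.} Suppose $\Xo(F)=\emptyset$ for all $F$. Then $\hat c(\tilde w)$ is exact for every choice of $\tilde w$, and
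\[
\sup_{F\in\F}|\CP(\hat c(\tilde w),F)-(1-\alpha)|\le C\eps_n .
\]
This includes $\hat c_0$. It also includes $\hat c(0)$, the bootstrap $(1-\alpha)$-quantile of $\sup_\T G^\star_n$. The same bound holds for the probability that the band contains all of $\Theta(F)$.

\item[(ii)] \emph{Pointwise ordering.} If $\sup_F\sup_{x\in\Xo}P_F\{\hat\theta_u(x)<\hat\theta_l(x)\}\to0$, then $\hat c_0$ is exact.

\item[(iii)] \emph{No ordering.} Let $0\le\kappa_n\le\eps_n^{-2/3}$ and $e_n=\{\eps_n+\bPhi(\kappa_n)\}^{1/3}$. For every $F$,
\[
-Ce_n\le\CP(\hat c_{\kappa_n},F)-(1-\alpha)\le C\{e_n+\chi_{\kappa_n}(F)\}.
\]
Hence the band is uniformly valid if $\kappa_n\to\infty$, however slowly. If also $\sup_F\chi_{\kappa_n}(F)\to0$, then $\hat c_{\kappa_n}$ is exact.

\item[(iv)] \emph{Fixed shrinkage.} If $\kappa$ is fixed and $\bar\alpha=\{\alpha^{1/2}+\bPhi(\kappa)^{1/2}\}^2<1/2$, then
\[
\liminf_{n\to\infty}\inf_{F\in\F}\CP(\hat c_\kappa,F)\ge1-\bar\alpha .
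\]
\end{itemize}
\end{theorem}

Part (ii) gives the conclusion of IO for their own band, in the stronger form \eqref{eq:exact}. It uses neither their Assumption 2 nor uniform consistency of the rescaled widths. Part (i) shows that on a continuum nothing need be assumed about the widths. It also shows that on a continuum the band has no Imbens--Manski gain over a band for the identified set. In part (iii), $\chi_\kappa$ is small when each isolated point satisfies one of $\delta\ll1/a$, $\kappa s\ll1/a$ and $\delta\gg\kappa s$.

\begin{remark}
Ordering does not imply uniform superefficiency, so part (ii) cannot be proved by that route. Take $p\to\infty$ independent points with $\sigma\equiv\delta\equiv1$ and Gaussian errors with $s\equiv(4\log p)^{-1/2}$. Then $\max_x|\hat\delta(x)-\delta(x)|\to2^{-1/2}$ in probability. The bounds are ordered with probability tending to one, and sorting them on the remaining event affects no approximation. Yet Assumption 2(i) of IO fails. Their Lemma 2 derives that assumption from ordering, but its proof uses a bounded expected Gaussian supremum, which is not available here.
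\end{remark}

\begin{remark}\label{rem:one}
Exactness cannot hold without some restriction. With a single point and independent standard normal errors, $\delta=0$ and $\delta=1$ give fixed, mutually absolutely continuous laws with different $c_F(\alpha)$. No critical value is consistent under both. This is the obstacle described by \citet{Stoye09}.
\end{remark}

\subsection{Analytic Critical Value}\label{sec:an}

The obstacle in Remark~\ref{rem:one} disappears when there are many weakly dependent points, as with bounds for a growing number of covariate cells. Each width remains unknown at the relevant scale, but the critical value depends on the widths only through an average that can be estimated. Let $\Sigma$ be the covariance function of $G$. Part (i) below is a weak-dependence condition of the kind used in extreme value theory, and part (ii) asks for polynomial rates.

\begin{assumption}\label{as:3}
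$\X$ has $p=p_n\to\infty$ points. There are constants $\varrho\in[0,1)$, $0\le\gamma<(1-\varrho)/(1+\varrho)$ and $\nu>0$ such that the following hold.
\begin{itemize}
\item[(i)] $\Sigma(\tau,\tau')\le\varrho$ for $\tau\ne\tau'$, and $\sum_{\tau,\tau'}|\Sigma(\tau,\tau')|=O(p^{1+\gamma})$.
\item[(ii)] The data are i.i.d. There are centered $\psi_\tau$ with covariance $\Sigma$ and $n^{-1/2}\max_\tau\E_F|\psi_\tau|^3=O(p^{-\nu})$. The errors $\max_\tau|Z_n(\tau)-\Gn\psi_\tau|$, $\max_\T|\hat\sigma-\sigma|$ and $\max_\X|\hat s-s|$ are $O_P(p^{-\nu})$.
\end{itemize}
\end{assumption}

The bound by $\varrho$ is one-sided, so it allows $\hat\theta_l=\hat\theta_u$. Put
\[
m=\lceil(2\log p)^{1/2}\rceil,\qquad d=\lceil m^{2/3}\rceil,\qquad M(w)=\frac1p\sum_{x\in\X}\exp\{-m\min_tw(t,x)\}.
\]
The number $M(w_F)$ is the effective share of points at which coverage is two-sided. To estimate it, let $T_k$ be the Chebyshev polynomials and $S_m$ a sum of $m$ independent random signs. Define $h_0,\dots,h_d$ and $H$ by
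\[
\sum_{k=0}^dh_kz^k=\E\big[T_{|S_m|}(z)\,1\{|S_m|\le d\}\big],\qquad
H(y,\omega)=\sum_{k=0}^dh_k\exp\{-k\max(y,-6d)-k^2\omega^2/2\}.
\]
The polynomial is the approximation of $z^m$ due to \citet{NR}. The idea of combining Chebyshev polynomials with the empirical Laplace transform comes from \citet{CDRV}, who use it to estimate the smallest of many normal means. Set
\[
\hat y(x)=\frac{\hat\delta(x)}{\max_t\hat\sigma_t(x)},\qquad\hat\omega(x)=\min\Big\{2,\frac{\hat s(x)}{\max_t\hat\sigma_t(x)}\Big\},
\]
and let $\hat M$ be the projection of $p^{-1}\sum_xH(\hat y(x),\hat\omega(x))$ onto $[0,1]$.

\begin{theorem}\label{thm:an}
Under Assumptions~\ref{as:1} and~\ref{as:3}, the critical value
\[
\hat c^{\rm an}=\bPhi^{-1}\left(\frac{-\log(1-\alpha)}{p(1+\hat M)}\right)
\]
is exact. No condition on the widths or on the ordering of the estimated bounds is needed.
\end{theorem}

The convergence in the proof is slow, and we make no claim about the accuracy of $\hat c^{\rm an}$ for moderate $p$.

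\begin{remark}\label{rem:ex}
Let $Z_n$ and $G^\star_n$ each consist of $2p$ independent standard normals, with $\hat\sigma=\sigma\equiv1$, $\hat s=s$, a common width $\delta$, and $p\to\infty$. The limits of $\CP$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\delta=0$ & $\delta>0$ fixed & $\kappa_n\ll\delta\ll\sqrt{\log p}$\\
\hline
$\hat c_\kappa$ with simultaneous threshold $\kappa\asymp\sqrt{\log p}$ & $1-\alpha$ & $(1-\alpha)^{1/2}$ & $(1-\alpha)^{1/2}$\\
$\hat c_{\kappa_n}$ with $\kappa_n\to\infty$ slowly & $1-\alpha$ & $(1-\alpha)^{1/2}$ & $1-\alpha$\\
$\hat c^{\rm an}$ & $1-\alpha$ & $1-\alpha$ & $1-\alpha$\\
\hline
\end{tabular}
\end{center}
At $\delta=0$, the unshrunk $\hat c_0$ has limiting coverage $(1-\alpha)^{4/3}$, so the ordering condition in Theorem~\ref{thm:main}(ii) cannot be deleted. If $\delta=0$ and instead $\hat\sigma\equiv1-1/\log p$, even $c_F(\alpha)$ has limiting coverage $(1-\alpha)^{\exp(2)}$. Hence the rate $o(a^{-2})$ in Assumption~\ref{as:1}(iii) cannot be relaxed to $O(a^{-2})$.
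\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:gauss}}

We first record some properties of the Gaussian problem. The use of log-concavity in (iii) follows \citet{Stoye09}, \citet{FP} and IO.

\begin{lemma}\label{lem:gauss}
Let Assumption~\ref{as:1}(i) hold, and let $f:\T\to\mathbb R$, $z\ge0$ and $w\ge0$.
\begin{itemize}
\item[(i)] $P(G\le f)$ is log-concave in $f$, and $\Phi^{-1}(P(G\le f+z))\ge\Phi^{-1}(P(G\le f))+z$.
\item[(ii)] $P(G\le f+z)\le P(G\le f)+az$.
\item[(iii)] $\inf_{v\in[0,1]^\X}P(G\le c+w^v)=1-\Pi(c,w)$, and $\Pi(c,0)\le2\Pi(c,w)$.
\item[(iv)] For $0<\alpha'\le\alpha''<1/2$, the solution $c_F(\alpha')$ exists, is unique, lies in $(0,a/\alpha']$, and satisfies
$0\le c_F(\alpha')-c_F(\alpha'')\le\bPhi^{-1}(\alpha')-\bPhi^{-1}(\alpha'')$.
\end{itemize}
\end{lemma}

\begin{proof}
The graph of $f$ has a countable dense subset and $G$ has continuous paths. Hence $P(G\le f)$ is the infimum of $P(G\le f\text{ on }\T_0)$ over finite $\T_0\subset\T$, and it suffices to prove (i) and (ii) for finite $\T$. Part (i) is then the log-concavity of Gaussian measures \citep{Prekopa} and the Gaussian isoperimetric inequality \citep{Borell}.

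Part (ii) is Corollary 1 of \citet{CK}. We recall a short argument based on the device of \citet{Nazarov}. Write $G(\tau)=\langle e_\tau,U\rangle$ with $U$ standard normal and unit vectors $e_\tau$, which we may assume distinct. Let $N_\tau$ be the set of points $y+he_\tau$ with $h>0$ and $y$ in the $\tau$th face of the polyhedron $\{G\le f+z\}$. Such a $y$ is the projection of $y+he_\tau$ onto the polyhedron, so the sets $N_\tau$ are disjoint. The density of $\max(G-f)$ at $z$ is therefore
\[
\sum_\tau\phi(f(\tau)+z)\,P\{G\le f+z\mid G(\tau)=f(\tau)+z\}=\sum_\tau\E[G(\tau)1\{U\in N_\tau\}]\le a .
\]

For (iii), $P(G\le c+w^v\text{ on }\T_0)$ is a log-concave function of finitely many coordinates of $v$. It is minimized at a vertex, where it is at least $1-\Pi(c,w)$. Taking the infimum over $\T_0$ gives the first claim. The second follows by considering $v\equiv0$ and $v\equiv1$.

For (iv), $\Pi(\cdot,w_F)$ is continuous by (ii) and is at least $\bPhi$. For $c>0$ it is at most $a/c$, by Markov's inequality. By (i), $\bPhi^{-1}(\Pi(c+z,w_F))\ge\bPhi^{-1}(\Pi(c,w_F))+z$. These facts give all the claims.
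\end{proof}

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{as:1}, for any $\hat c$ and any $\alpha'\in[\alpha/2,1/2)$,
\[
-P_F\{\hat c<c_F(\alpha')\}-C\eps_n\le\CP(\hat c,F)-(1-\alpha')\le P_F\{\hat c>c_F(\alpha')\}+C\eps_n ,
\]
where $C$ depends only on $\alpha$. In particular, an exact $\hat c$ satisfies \eqref{eq:exact}.
\end{lemma}

\begin{proof}
Let $c=c_F(\alpha')\le2a/\alpha$. On the event in Assumption~\ref{as:1}(iii), $|c\hat\sigma/\sigma-c|\le2\eps_n/(\alpha a)$. By Assumption~\ref{as:1}(ii) and Lemma~\ref{lem:gauss}(ii), the probability of \eqref{eq:event} is within $C\eps_n$ of $P(G\le c+w_F^v)$ for every $v$. Lemma~\ref{lem:gauss}(iii) then gives $|\CP(c,F)-(1-\alpha')|\le C\eps_n$. The display follows because the band grows with $c$.

If $\hat c$ is exact, then for each small $\lambda>0$ it lies between $c_F(\alpha+\lambda)$ and $c_F(\alpha-\lambda)$ with probability tending to one. The display and Lemma~\ref{lem:gauss}(iv) now give \eqref{eq:exact}.
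\end{proof}

We will twice use the following form of Lindeberg's bound. Let $Y_i$ be i.i.d.\ and centered in $\mathbb R$ or $\mathbb R^2$, let $W$ be centered Gaussian with the same covariance, and let $\varphi$ be Lipschitz. Then
\begin{equation}\label{eq:lind}
\Big|\E\varphi\Big(n^{-1/2}\sum_{i\le n}Y_i\Big)-\E\varphi(W)\Big|\le C\,\Lip(\varphi)\,\big(n^{-1/2}\E|Y_1|^3\big)^{1/3}.
\end{equation}
Indeed, smoothing $\varphi$ at scale $h$ changes it by at most $Ch\Lip(\varphi)$ and makes its third derivatives at most $Ch^{-2}\Lip(\varphi)$. Replacing the summands by Gaussians one at a time costs $Ch^{-2}\Lip(\varphi)n^{-1/2}\E|Y_1|^3$. Optimizing over $h$ gives \eqref{eq:lind}.

\begin{proof}[Proof of Proposition~\ref{prop:prim}]
By (c), $K^7=o(n)$ and eventually $1\le\varsigma\le b\le n^{1/2}$. Dudley's entropy bound shows that $G$ is tight and $a\le CK^{1/2}$. The suprema of $|G|$, $|\Gn\psi_\tau|$ and $|\Gn^\star\psi_\tau|$ have expectations $O(n)$. By (d), truncating $f$ to $[-n^2,n^2]$ thus changes the probabilities in Assumption~\ref{as:1} by $o(1)$ or $o_P(1)$, uniformly in $f$.

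For a truncated $f$, let $B(g)=-\inf\{f(\tau):\psi_\tau=g\}$. The range of $B$ has a $1/n$-net of size $N_B=O(n^3)$, so $K_B=K+\log N_B\le CK$. We use Theorems 2.1 and 2.2 of \citet{CCK16}, in the form of inequalities (10) and (15) in their proofs. For $\iota\in(0,1)$ and every Borel set $S$, the first states that
\[
P_F\Big\{\sup_\Psi(B+\Gn)\in S\Big\}\le P\Big\{\sup_\Psi(B+G)\in S^h\Big\}+C(\iota+n^{-1}),\qquad h=C\{n^{-1}+\iota^{-2}D(K_B)\},
\]
where $S^h$ is the $h$-enlargement of $S$ and $C$ depends only on $q$. The second states the same bound for $P^\star$ and $\Gn^\star$, on an event of probability at least $1-\iota-n^{-1}$. That event is defined by their upper bounds (16)--(18), which involve $B$ only through $K_B\ge K$. The event for $B=0$ therefore serves for all $B$ at once.

If $\iota\to0$ slowly, then $h=o(1/a)$. Take $S$ to be half-lines, and use Lemma~\ref{lem:gauss}(ii) to absorb $h$ and the remainders in (d). This gives Assumption~\ref{as:1}.

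Next, $\hat\delta(x)-\delta(x)=-\sum_t\sigma_t(x)Z_n(t,x)=-\Gn g_x+o_P(1/a)$, where $g_x=\sum_t\sigma_t(x)\psi_{t,x}$. This function has variance $s(x)^2$, with $\E_F|g_x|^3\le Cb\varsigma^2$ and $\E_Fg_x^4\le Cb^2\varsigma^2$. By (c), the right side of \eqref{eq:lind} is $\Lip(\varphi)\,o(1/a)$. Applying it to ramp functions of width $\eps_n/(2a)$, with $\eps_n\to0$ slowly enough, gives the display in Assumption~\ref{as:2}.

Finally, the sample variance of $g_x$ is $s(x)^2+O_P(b\varsigma n^{-1/2})$ by Chebyshev's inequality, with constants free of $x$. Its square root is $s(x)+o_P(1/a)$ by (c). By (d) and the triangle inequality in $L^2(P^\star)$, $\hat s(x)$ differs from this square root by $o_P(1/a)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:boot}}

For $w,w'\ge0$ and $\eta\ge0$, let
\[
R_\eta(w,w')=\{x\in\Xo:(1-\eta)w'(t,x)>w(t,x)+\eta/a\text{ for some }t\}.
\]
These are the isolated points at which $w'$ is noticeably larger than $w$. The next lemma is the key step. Its measure $\mu$ does not depend on the widths, so it can be applied to estimated widths.

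\begin{lemma}\label{lem:stable}
Let Assumption~\ref{as:1}(i) hold. Then $\Xo$ is countable. For $\rho\in(0,1/2]$ and $c$ with $\Pi(c,0)<1$, there is a measure $\mu$ on $\Xo$ of total mass at most $1/\rho$ such that, for all $w,w'\ge0$ and $\eta\in[0,1)$,
\[
\Pi(c,w)\le\Pi(c,w')+\eta\big[1-\log\{1-\Pi(c,0)\}\big]+\rho+\mu(R_\eta(w,w')).
\]
In particular, $\Pi(c,w)$ does not depend on the values of $w$ at non-isolated points.
\end{lemma}

\begin{proof}
\emph{Step 1: the measure.} For each $k\ge1$, cover $\X$ by finitely many cells of diameter at most $1/k$. Select every point of each finite cell and a countably infinite subset of each infinite cell. Let $\mathcal D$ be the countable set of all selected points. An isolated point lies in a finite cell for large $k$, so $\Xo\subset\mathcal D$. If $x$ is not isolated, the ball of radius $1/k$ around it meets an infinite cell. Hence every ball around $x$ contains infinitely many points of $\mathcal D$.

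Let $E_x=\{\max_tG(t,x)>c\}$ and $N=\sum_{x\in\mathcal D}1_{E_x}$. By path continuity, $N=\infty$ whenever $E_x$ occurs at a non-isolated $x$. With $(1-\rho)^\infty=0$, define
\[
\mu(\{x\})=\E[(1-\rho)^N1_{E_x}],\qquad x\in\Xo .
\]
The total mass is at most $\sup_{k\ge0}k(1-\rho)^k\le1/\rho$.

\emph{Step 2: the case $\eta=0$.} Let $R=R_0(w,w')$ and fix $v\in\{0,1\}^\X$. Obtain $v'$ by flipping $v(x)$ with probability $\rho$ at each $x\in\mathcal D$, independently across points and independently of $G$. Consider the events
\[
\mathcal A=\{G\not\le c+w^v\},\qquad\mathcal A'=\{G\not\le c+(w')^{v'}\}.
\]
Conditioning on $v'$ gives $P(\mathcal A')\le\Pi(c,w')$.

If $G(t,x)>c$ with $x\in\mathcal D$, then one value of $v'(x)$ makes $(w')^{v'}(t,x)=0$ and so forces $\mathcal A'$. That value has probability at least $\rho$. Hence $Q=1-P(\mathcal A'\mid G)$ satisfies $Q\le(1-\rho)^N$.

On $\mathcal A$ there is a pair $(t,x)$ with $G(t,x)>c+w^v(t,x)$, and then $E_x$ occurs. There are three cases.
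\begin{itemize}
\item If $x\notin\Xo$, then $N=\infty$ and $Q=0$.
\item If $x\in\Xo\setminus R$, then $w'(t,x)\le w(t,x)$. So $\mathcal A'$ occurs whenever $v'(x)=v(x)$, and $Q\le\rho$.
\item If $x\in R$, then $Q\le(1-\rho)^N1_{E_x}$.
\end{itemize}
In every case $1_{\mathcal A}Q\le\rho+\sum_{x\in R}(1-\rho)^N1_{E_x}$. Taking expectations gives $P(\mathcal A)\le P(\mathcal A')+\rho+\mu(R)$. The supremum over $v$ yields
\begin{equation}\label{eq:flip}
\Pi(c,w)\le\Pi(c,w')+\rho+\mu(R_0(w,w')).
\end{equation}
If $w$ and $w'$ agree at isolated points, let $\rho\to0$ and exchange their roles. This proves the last claim of the lemma.

\emph{Step 3: general $\eta$.} Since $(w+\eta/a)^v\le w^v+\eta/a$, Lemma~\ref{lem:gauss}(ii) and \eqref{eq:flip} give
\[
\Pi(c,w)\le\Pi(c,w+\eta/a)+\eta\le\Pi(c,(1-\eta)w')+\eta+\rho+\mu(R_\eta(w,w')).
\]
For fixed $v$, the function $g(h)=P\{G\le c+h(w')^v\}$ is log-concave, and $g(0)=1-\Pi(c,0)$. Therefore
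\[
g(1-\eta)\ge g(1)^{1-\eta}g(0)^\eta\ge g(1)\{1+\eta\log g(0)\}\ge g(1)+\eta\log g(0).
\]
Thus $\Pi(c,(1-\eta)w')\le\Pi(c,w')-\eta\log g(0)$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{as:1} hold, let $\tilde w\ge0$ depend on the data, and let $\eta\ge\eps_n$ and $\beta>0$. Put $C_1=1-\log(1/2-\alpha)$ and $\lambda=(C_1+3)(\eta+\beta^{1/3})$. Suppose $\lambda\le\lambda_0=\frac12\min(\alpha,\frac12-\alpha)$.
\begin{itemize}
\item[(L)] If $P_F\{x\in R_\eta(w_F,\tilde w)\}\le\beta$ for each $x\in\Xo$, then $P_F\{\hat c(\tilde w)<c_F(\alpha+\lambda)\}\le\lambda$.
\item[(U)] If $P_F\{x\in R_\eta(\tilde w,w_F)\}\le\beta$ for each $x\in\Xo$, then $P_F\{\hat c(\tilde w)>c_F(\alpha-\lambda)\}\le\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat\Pi(c,w)=\sup_{v\in\{0,1\}^\X}P^\star(G_n^\star\not\le c+w^v)$. Then $\hat c(\tilde w)\le c$ if and only if $\hat\Pi(c,\tilde w)\le\alpha$. On the event in Assumption~\ref{as:1}(iii), $|\hat\Pi-\Pi|\le\eps_n$ at all arguments.

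Take $c=c_F(\alpha+\lambda)$ in case (L) and $c=c_F(\alpha-\lambda)$ in case (U). Lemma~\ref{lem:gauss}(iii) gives $\Pi(c,0)\le\alpha+1/2$, so the bracket in Lemma~\ref{lem:stable} is at most $C_1$. Take $\rho=\beta^{1/3}\le1/2$, and let $R$ be the random set in the hypothesis. Since $\mu$ is not random, $\E_F\mu(R)\le\beta/\rho=\rho^2$, and so $P_F\{\mu(R)>\rho\}\le\rho$. Outside an event of probability at most $\rho+\eps_n\le\lambda$, Lemma~\ref{lem:stable} therefore gives
\begin{align*}
\hat\Pi(c,\tilde w)&\ge\alpha+\lambda-C_1\eta-2\rho-\eps_n>\alpha&&\text{in case (L)},\\
\hat\Pi(c,\tilde w)&\le\alpha-\lambda+C_1\eta+2\rho+\eps_n<\alpha&&\text{in case (U)}.
\end{align*}
These inequalities imply $\hat c(\tilde w)>c$ and $\hat c(\tilde w)\le c$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cover} and~\ref{lem:transfer}, the hypothesis of (L) implies $\CP\ge1-\alpha-C(\eta+\beta^{1/3})$, and that of (U) implies $\CP\le1-\alpha+C(\eta+\beta^{1/3})$. When $\lambda>\lambda_0$, these bounds are trivial for large $C$. If both hypotheses hold with $\eta,\beta\to0$, the critical value is exact.

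We suppress the argument $x\in\Xo$. For every $k\ge0$, Assumption~\ref{as:2} gives
\begin{equation}\label{eq:tail}
P_F\{\pm(\hat\delta-\delta)>ks+2\zeta\}\le\bPhi(k)+\eps_n .
\end{equation}

\emph{Part (i).} Both hypotheses are vacuous, so we may take $\eta=\eps_n$ and $\beta=\eps_n^3$. The band contains all of $\Theta(F)$ exactly when \eqref{eq:event} holds with $0$ in place of $w_F^v$. By Lemma~\ref{lem:stable}, $\Pi(c,0)=\Pi(c,w_F)$ at $c=c_F(\alpha')$. The proof of Lemma~\ref{lem:cover} therefore applies to this event as well.

\emph{Part (ii).} Let $o_n\to0$ be the supremum in the statement, and let $z_n=\bPhi^{-1}(o_n+\eps_n)\to\infty$. Assumption~\ref{as:2} with $z=-\delta-\zeta$ gives $P(s\xi\le-\delta-2\zeta)\le o_n+\eps_n$. Hence $s\le(\delta+2\zeta)/z_n$ for large $n$, a quantitative form of Lemma 3 of \citet{Stoye09}. By \eqref{eq:tail} with $k=z_n^{1/2}$,
\[
|\hat\delta_+-\delta|\le z_n^{-1/2}(\delta+2\zeta)+2\zeta\quad\text{and}\quad|\hat\sigma/\sigma-1|\le\eps_n
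\]
with probability at least $1-\beta$, where $\beta=2\bPhi(z_n^{1/2})+3\eps_n\to0$. Both hypotheses then hold for $\hat w_0$ with $\eta=C(z_n^{-1/2}+\eps_n)\to0$.

\emph{Part (iii).} Write $\kappa=\kappa_n$, $\chi=\chi_\kappa(F)$ and $\beta=\bPhi(\kappa)+3\eps_n$. By \eqref{eq:tail} and the bounds on $\hat s$ and $\hat\sigma$, with probability at least $1-\beta$,
\begin{equation}\label{eq:low}
(\hat\delta-\kappa\hat s)_+\le\delta+(2+\kappa)\zeta\quad\text{and}\quad\hat\sigma\ge(1-\eps_n)\sigma .
\end{equation}
So the hypothesis of (L) holds with $\eta=C(1+\kappa)\eps_n\le2C\eps_n^{1/3}$. Likewise, with probability at least $1-\beta$, we have $\hat\sigma\le(1+\eps_n)\sigma$ and
\[
(\hat\delta-\kappa\hat s)_+\ge\delta-\min(\delta,2\kappa s)-(2+\kappa)\zeta\ge(1-2\chi)\delta-\{2\chi+(2+\kappa)\eps_n\}/a .
\]
So the hypothesis of (U) holds with $\eta=C\{\chi+(1+\kappa)\eps_n\}$.

\emph{Part (iv).} Let $\beta=\bPhi(\kappa)$, $\alpha'=\alpha+(\alpha\beta)^{1/2}<1/2$ and $c=c_F(\alpha')$. Then $\Pi(c,0)\le2\alpha'<1$. Let $\tilde w$ equal $\hat w_\kappa$ at isolated points and zero elsewhere, so that $\Pi(c,\tilde w)=\Pi(c,\hat w_\kappa)$. Put $\eta=C(1+\kappa)\eps_n$ and $w=(w_F+\eta/a)/(1-\eta)$. By \eqref{eq:low}, $P_F\{\tilde w(\tau)>w(\tau)\}\le\beta+3\eps_n$ for every $\tau$.

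Since $w\ge w_F$ and $R_\eta(w_F,w)=\emptyset$, Lemma~\ref{lem:stable} gives $\Pi(c,w)=\alpha'+o(1)$. We can therefore choose a binary $v$ and a finite list $\tau_1,\dots,\tau_J$ with $\sum_jq_j=\alpha'+o(1)$, where $q_j$ is the probability that $\tau_j$ is the first entry at which $G>c+w^v$. These events are disjoint, so
\[
\Pi(c,\tilde w)\ge\sum_jq_j-\sum_jq_j1\{\tilde w(\tau_j)>w(\tau_j)\}.
\]
The last sum has expectation at most $\beta\alpha'+o(1)$. Markov's inequality and Assumption~\ref{as:1}(iii) give $P_F(\hat c_\kappa\le c)\le\beta\alpha'/(\alpha'-\alpha)+o(1)$. Lemma~\ref{lem:cover} completes the proof, because $\alpha'+\beta\alpha'/(\alpha'-\alpha)=\bar\alpha$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:an}}

\begin{lemma}\label{lem:poisson}
Under Assumption~\ref{as:3}(i),
\[
1-\Pi(c,w)=\exp[-p\bPhi(c)\{1+M(w)\}]+o(1),
\]
uniformly in $w\ge0$ and in $c$ such that $p\bPhi(c)$ lies in a fixed compact subset of $(0,\infty)$.
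\end{lemma}

\begin{proof}
In this range $c/m\to1$. Let $f\ge c$, and let $\phi_r$ be the standard bivariate normal density with correlation $r$. We use the normal comparison argument \citep[Section 4.2]{LLR}. The derivative of a normal distribution function with respect to one correlation is the corresponding bivariate density times a conditional probability. Interpolating linearly between the identity and $\Sigma$ gives
\[
\Big|P(G\le f)-\prod_\tau\Phi(f(\tau))\Big|\le\sum_{\tau\ne\tau'}\Big|\int_0^{\Sigma(\tau,\tau')}\phi_r(f(\tau),f(\tau'))\,dr\Big|.
\]
For $y,y'\ge c>0$ and $-1<r\le\varrho$,
\[
2\pi(1-r^2)^{1/2}\phi_r(y,y')\le e^{-(y+y')^2/\{4(1+r)\}}\le e^{-c^2/(1+\varrho)}.
\]
Since $\arcsin|r|\le\pi|r|/2$, the sum is at most $e^{-c^2/(1+\varrho)}\sum|\Sigma(\tau,\tau')|\le p^{1+\gamma-2/(1+\varrho)+o(1)}\to0$. Also $\sum_\tau\bPhi(f(\tau))^2\le2p\bPhi(c)^2\to0$. Hence $P(G\le f)=\exp\{-\sum_\tau\bPhi(f(\tau))\}+o(1)$.

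For $f=c+w^v$, the maximum of $\sum_\tau\bPhi(f(\tau))$ over binary $v$ is
\[
\sum_x\{\bPhi(c)+\bPhi(c+\min_tw(t,x))\}.
\]
By Mills' ratio, $\bPhi(c+z/m)/\bPhi(c)\to e^{-z}$ for each $z\ge0$. The functions are monotone and the limit is continuous and vanishes at infinity, so the convergence is uniform in $z\ge0$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:M}
Under Assumptions~\ref{as:1}(i) and~\ref{as:3}, $\hat M=M(w_F)+o_P(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: bias under normality.} The identity $\cos^m\vartheta=\E\cos(S_m\vartheta)$ says that $z^m=\E T_{|S_m|}(z)$. By Hoeffding's inequality,
\[
\sup_{0\le z\le1}\Big|z^m-\sum_kh_kz^k\Big|\le2e^{-d^2/(2m)}.
\]
The recursion $T_{k+1}=2zT_k-T_{k-1}$ shows that the absolute coefficients of $T_k$ sum to at most $3^k$. Thus $\sum_k|h_k|\le3^d$.

Let $Y\sim N(y,\omega^2)$ with $y\ge0$ and $0\le\omega\le2$. For $0\le k\le d$, we have $\E e^{-kY-k^2\omega^2/2}=e^{-ky}$ and
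\[
\E\big[e^{-kY-k^2\omega^2/2}1\{Y<-6d\}\big]=e^{-ky}P(Y-k\omega^2<-6d)\le\bPhi(d).
\]
Consequently, uniformly in $y$ and $\omega$,
\begin{equation}\label{eq:bias}
|\E H(Y,\omega)-e^{-my}|\le2e^{-d^2/(2m)}+3^d\bPhi(d)\to0 .
\end{equation}

\emph{Step 2: linearization.} On $\mathbb R\times[0,2]$, each of $|H|$, $(1+|y|)|\partial_yH|$ and $|\partial_\omega H|$ is almost everywhere at most $\Lambda=7d^23^de^{6d^2}$. Since $d^2=O((\log p)^{2/3})$, we have $\Lambda=p^{o(1)}$.

Let $\sigma_\vee(x)=\max_t\sigma_t(x)$, $y_x=\delta(x)/\sigma_\vee(x)$ and $\omega_x=s(x)/\sigma_\vee(x)\le2$. Then $M(w_F)=p^{-1}\sum_xe^{-my_x}$. Define
\[
L_x=-\sum_t\frac{\sigma_t(x)}{\sigma_\vee(x)}\Gn\psi_{t,x},\qquad W_x=-\sum_t\frac{\sigma_t(x)}{\sigma_\vee(x)}G(t,x)\sim N(0,\omega_x^2).
\]
By Assumption~\ref{as:3}(ii), $\hat y(x)=(1+e_{1x})(y_x+L_x+e_{2x})$ and $\hat\omega(x)=\omega_x+e_{3x}$, where $\max_{j,x}|e_{jx}|=O_P(p^{-\nu})$. The derivative bounds give
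\[
\max_x|H(\hat y(x),\hat\omega(x))-H(y_x+L_x,\omega_x)|\le\Lambda\max_x\{|\log(1+e_{1x})|+|e_{2x}|+|e_{3x}|\}=o_P(1).
\]

\emph{Step 3: mean square error.} Let $\varphi_x(z)=H(y_x+z,\omega_x)-e^{-my_x}$. The function $(z,z')\mapsto\varphi_x(z)\varphi_{x'}(z')$ has Lipschitz constant $O(\Lambda^2)$. Applying \eqref{eq:lind} to each pair $(x,x')$ gives
\[
\E_F\Big\{\frac1p\sum_x\varphi_x(L_x)\Big\}^2=\E\Big\{\frac1p\sum_x\varphi_x(W_x)\Big\}^2+O(\Lambda^2p^{-\nu/3}).
\]
The Gaussian average has mean $o(1)$ by \eqref{eq:bias}. By the Hermite expansion, the absolute correlation between functions of two jointly normal variables is at most that between the variables. Since $\Var\,\varphi_x(W_x)\le\Lambda^2\omega_x^2$, the Gaussian average has variance at most
\[
\Lambda^2p^{-2}\sum_{x,x'}|\Cov(W_x,W_{x'})|\le\Lambda^2p^{-2}\sum_{\tau,\tau'}|\Sigma(\tau,\tau')|=O(\Lambda^2p^{\gamma-1})\to0 .
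\]
Hence $p^{-1}\sum_xH(\hat y(x),\hat\omega(x))=M(w_F)+o_P(1)$. Projection onto $[0,1]$ does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
Let $\ell=-\log(1-\alpha)$. Then $p\bPhi(\hat c^{\rm an})=\ell/(1+\hat M)\in[\ell/2,\ell]$. By Lemmas~\ref{lem:poisson} and~\ref{lem:M},
\[
1-\Pi(\hat c^{\rm an},w_F)=\exp\Big\{-\ell\,\frac{1+M(w_F)}{1+\hat M}\Big\}+o(1)=1-\alpha+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:ex}]
Here $\hat\Pi=\Pi$, and $\CP(c,F)=1-\Pi(c,w_F)$ for nonrandom $c$. Suppose $M(w_F)\to M_0$ and $M(\tilde w)\to M_1$ in probability. Lemma~\ref{lem:poisson} and monotonicity in $c$ give $p\bPhi(\hat c(\tilde w))\to\ell/(1+M_1)$ in probability, and hence
\[
\CP(\hat c(\tilde w),F)\to(1-\alpha)^{(1+M_0)/(1+M_1)}.
\]
We have $M_0=1$ in the first column of the table and $M_0=0$ in the others. By the law of large numbers, $\hat w_\kappa$ has $M_1=1$ if $\kappa s-\delta\to\infty$, $M_1=0$ if $\kappa s-\delta\to-\infty$, and $M_1=1/2$ if $\kappa=\delta=0$. This gives the first two rows and the claim about $\hat c_0$. The third row is Theorem~\ref{thm:an}. The last claim follows from $\bPhi(c-c/\log p)/\bPhi(c)\to e^2$ when $c^2/\log p\to2$.
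\end{proof}

\end{document}
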